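# Coverage as One More Falsification Test: A Simpler Proof of the Guarantees for Falsification before Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies can estimate treatment effects in subgroups that a randomized controlled trial (RCT) excludes, but they may be biased. Hussain, Oberst, Shih and Sontag discard the observational estimators that disagree with the RCT and report an interval containing the confidence intervals of the rest. Their main theorem says that this interval has the nominal asymptotic coverage, and that estimators biased on the RCT subgroups are eventually discarded. We give a simpler proof, in which coverage is treated as one more falsification test, against a fictitious trial that has no sampling error. The argument uses one scalar normal limit and one union bound, and needs neither the delta method nor a power calculation. We also give a short proof of their second theorem, on the asymptotic normality of a cross-fitted transported estimator, under slightly weaker assumptions.

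## 1 Introduction

Treatment decisions must often be made for patients who would not have been eligible for any trial. Observational estimates may be available for these patients, but they can conflict, and the trial can check them only on the patients it enrolled. The meta-algorithm of Hussain et al. [1] performs this check and then combines the surviving estimates conservatively. The following example shows how we analyze it.

**Example 1.1** (*A missing age group*). A trial enrolls only patients under 65, while several registries cover all ages. Suppose one registry gives valid estimates. The algorithm can miss the effect in older patients only if this registry disagrees with the trial on younger patients, or if its interval for older patients misses the truth. Now imagine that the trial had also reported the exact effect in older patients, with standard error zero. The second failure is then also a disagreement with the trial, judged by the same statistic as the first.

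The main result of [1], Theorem 3.1, asserts coverage and the eventual rejection of biased estimators. Its proof first derives the limiting law of a test statistic at arbitrary bias, through a bivariate limit and the delta method. It then uses two union bounds for coverage and a power formula for rejection.

*We show that a single limit, computed only for the valid estimator, is enough.* Every way to lose coverage is a rejection in a comparison with the extended trial, and the levels of these comparisons sum to $\alpha$. The rejection of biased estimators follows from consistency alone. We state the theorem in Section 3 and prove it in Appendix A.1.

Most of the proof text in [1] is devoted to a second result, Theorem C.1, which supplies asymptotically normal inputs for the algorithm. We state it in Section 4. Its proof, in Appendix A.2, replaces the seven lemmas and one proposition of the original with one identity and one moment bound. Neither of our proofs invokes a result of [1].

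## 2 Setup and Motivating Observation

### 2.1 Notation and Assumptions

The setting is that of [1]. Covariates $X$ determine a subgroup $G\in\{1,\dots,I\}$. The set $\mathcal I_R$ of subgroups represented in the RCT has size $r\ge1$, and $\mathcal I_O$ is its complement. We write $\tau_j$ for the group average treatment effect (GATE) in subgroup $j$. It refers to the RCT population for $j\in\mathcal I_R$ (a *validation effect*), and to a reference observational population for $j\in\mathcal I_O$ (an *extrapolated effect*).

The index $k=0$ denotes the RCT estimator, and $k=1,\dots,K$ denote the observational candidates. Estimator $k$ uses $N_k$ samples and reports estimates $\hat\tau_j(k)$ with standard errors $\hat\sigma_j(k)/\sqrt{N_k}$. The RCT reports these only for $j\in\mathcal I_R$. The first four assumptions are numbered as in [1].

**Assumption 2.1** (Support). Every subgroup has positive probability in every observational dataset.

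**Assumption 2.2** (Valid trial). $\hat\tau_j(0)\to_p\tau_j$ for all $j\in\mathcal I_R$.

**Assumption 2.3** (One valid candidate). For some $k\ge1$, $\hat\tau_j(k)\to_p\tau_j$ for all $j$.

**Assumption 2.4** (Pointwise normality). For each reported estimate there are constants $\tau_j(k)$ and $\sigma_j^2(k)\in(0,\infty)$ such that
$$
\sqrt{N_k}\,\frac{\hat\tau_j(k)-\tau_j(k)}{\hat\sigma_j(k)}\to_d\mathcal N(0,1),
\qquad \hat\sigma_j^2(k)\to_p\sigma_j^2(k).
$$

The last assumption is unnumbered in [1]. It is adopted in Section 2.4 there and used in the original proof. Example B.2 shows that it cannot simply be dropped.

**Assumption 2.5** (Independence). For $k\geq1$ and $j\in\mathcal I_R$, the estimates $\hat\tau_j(k)$ and $\hat\tau_j(0)$ are independent.

### 2.2 Tests and Intervals as Comparisons with the Trial

Let $z_\gamma$ be the $1-\gamma$ quantile of $\mathcal N(0,1)$.

**Definition 2.1** (Failed comparison). Candidate $k$ *fails in subgroup $j$ at level $\beta$* on the event
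$$
F_j(k,\beta)=\Big\{|\hat\tau_j(k)-\hat\tau_j(0)|>z_{\beta/2}\,\hat s_j(k)\Big\},
\qquad
\hat s_j^2(k)=\frac{\hat\sigma_j^2(k)}{N_k}+\frac{\hat\sigma_j^2(0)}{N_0}.
$$

For $j\in\mathcal I_R$, this is the rejection event of the Wald test in [1]. The algorithm never reads trial entries for $j\in\mathcal I_O$, so in the analysis we are free to set
$$
\hat\tau_j(0)=\tau_j,\qquad \hat\sigma_j(0)=\sigma_j(0)=0\qquad (j\in\mathcal I_O). \tag{1}
$$
For these subgroups, $F_j(k,\beta)$ is exactly the event that the interval $\hat\tau_j(k)\pm z_{\beta/2}\hat\sigma_j(k)/\sqrt{N_k}$ misses $\tau_j$. Constants are independent of everything, so Assumption 2.5 now holds for all $j$.

## 3 Guarantees for the Meta-Algorithm

In this notation, Algorithm 1 of [1] reads as follows.

> **Algorithm 1** (Extrapolated Pessimistic Confidence Sets), with input $\alpha\in(0,1)$.
>
> 1. Let $\hat{\mathcal C}$ be the set of $k\ge1$ for which none of the events $F_j\big(k,\tfrac{\alpha}{2r}\big)$, $j\in\mathcal I_R$, occurs.
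> 2. For each $i\in\mathcal I_O$, return the smallest interval $[\hat L_i,\hat U_i]$ that contains $\hat\tau_i(k)\pm z_{\alpha/4}\,\hat\sigma_i(k)/\sqrt{N_k}$ for every $k\in\hat{\mathcal C}$.

If $\hat{\mathcal C}$ is empty we return the empty set, which is the convention least favorable to coverage.

**Theorem 3.1** (Properties of Algorithm 1; Theorem 3.1 of [1]). *Suppose Assumptions 2.1, 2.2, 2.4 and 2.5 hold. Let the total sample size $N$ tend to infinity with $N_k=\rho_kN_0$ for fixed $\rho_k>0$.*

1. *If Assumption 2.3 holds, then for every $i\in\mathcal I_O$,*
$$\liminf_{N\to\infty}\ \mathbb P\big(\tau_i\in[\hat L_i,\hat U_i]\big)\ge1-\alpha .$$
2. *If $\tau_j(k)\ne\tau_j$ for some $j\in\mathcal I_R$, then $\mathbb P(k\in\hat{\mathcal C})\to0$.*

For the first part, coverage is lost only if the valid candidate fails one of $r+1$ comparisons. Of these, $r$ have level $\alpha/(2r)$ and one has level $\alpha/2$. For the second part, a biased candidate stays a fixed distance from the trial while the tolerance of the test shrinks to zero. The proof is in Appendix A.1.

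**Remark 3.1.** Part 1 is written with $\lim$ in [1]. The two statements agree whenever the limit exists. Example B.1 shows that the limit need not exist under these assumptions, so $\liminf$ is the correct reading.

## 4 Asymptotic Normality with Transportation

We now turn to the estimator that [1] uses to transport an observational estimate to the RCT population. Fix $i\in\mathcal I_R$ and pool the two datasets into $n$ i.i.d. observations of $(X,S,A,Y)$. Here $A$ is the binary treatment, $Y$ is the outcome, and $S=1$ marks the observational data. The true nuisance functions $\eta^*$ are
$$
p^*=\mathbb P(S=1\mid X),\qquad e_a^*=\mathbb P(A=a\mid X,S=1),\qquad g_a^*=\mathbb E[Y\mid X,S=1,A=a].
$$
Put $H=\mathbf 1\{G=i\}$, $B_a=\mathbf 1\{S=1,A=a\}$ and $q=\mathbb E[H(1-S)]>0$. For any nuisance functions $\eta=(g_0,g_1,e_0,e_1,p)$, define
$$
w_a=\frac{1-p}{p\,e_a},\qquad
\psi_a(\eta)=(1-S)g_a+B_aw_a(Y-g_a),\qquad \psi=\psi_1-\psi_0 .
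$$
Split the sample, independently of the data, into a fixed number $M\ge2$ of equal folds $I_1,\dots,I_M$. Fit $\hat\eta_m$ on the data outside $I_m$. Indexing observations by $\ell$, the estimator and its target are
$$
\hat\theta=\frac{\sum_m\sum_{\ell\in I_m}H_\ell\,\psi(\hat\eta_m)_\ell}{\sum_\ell H_\ell(1-S_\ell)},
\qquad
\theta=\mathbb E[g_1^*-g_0^*\mid G=i,S=0].
$$
This is the subgroup average of the score $\tilde Y$ of [1], after cancelling the subgroup size. The target $\theta$ equals $\tau_i$ under the causal identification conditions of [1], which we do not need here.

Write $\|\cdot\|$ for the $L^2$ norm under the pooled distribution, with fitted functions held fixed.

**Assumption 4.1** (Overlap and moments). There are finite constants $C\ge1$ and $\bar\sigma$ with $p^*,e_0^*,e_1^*\ge1/C$ and $\operatorname{Var}(Y\mid X,S=1,A=a)\le\bar\sigma^2$. Also $\mathbb E[(g_1^*-g_0^*)^2\mid G=i,S=0]<\infty$.

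**Assumption 4.2** (Nuisance estimates). For each fold and each $a$, the bounds $\sup_x|1/\hat p|\le C$ and $\sup_x|1/\hat e_a|\le C$ hold with probability tending to one. The errors $\varepsilon_g=\|\hat g_a-g_a^*\|$ and $\varepsilon_w=\|\hat p-p^*\|+\|\hat e_a-e_a^*\|$ satisfy
$$\varepsilon_g+\varepsilon_w+\sqrt n\,\varepsilon_g\varepsilon_w\to_p0 .$$

Assumptions C.1–C.4 of [1] give Assumption 4.1. Their Assumption C.5 gives Assumption 4.2, because it bounds these errors on events of probability tending to one, and each training set has size of order $n$. It also requires $\hat g_a$ to be uniformly bounded, which we do not.

**Theorem 4.1** (Theorems C.1 and D.1 of [1]). *Let $\varphi=H\{\psi(\eta^*)-\theta(1-S)\}$. Under Assumptions 4.1 and 4.2,*
$$
\sqrt n(\hat\theta-\theta)=\frac1{q\sqrt n}\sum_\ell\varphi_\ell+o_p(1)\ \to_d\ \mathcal N(0,V),
\qquad
V=\frac{\mathbb E\varphi^2}{q^2}=\frac{\sigma^2-\theta^2\pi(1-\pi)}{\pi^2\,\mathbb P(G=i)},
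$$
*where $\pi=\mathbb P(S=0\mid G=i)$ and $\sigma^2=\operatorname{Var}(\psi(\eta^*)\mid G=i)$.*

The proof, in Appendix A.2, treats each weight $w_a$ as a single nuisance function. The score is then affine in each of $g_a$ and $w_a$, so its error can be written down exactly.

**Remark 4.1.** The estimator $\hat\theta$ uses the trial's covariates, so it need not satisfy Assumption 2.5. Appendix A.3 shows that when conditional effects transport, this dependence can only make the comparison conservative.

## 5 Related Work

**Unions of intervals after a pretest.** The algorithm, both theorems, and the idea of following one valid candidate through a union bound are due to [1]. The closest earlier result is that of Kang et al. [2, Theorem 3.2], who take a union of intervals over sets of instruments that pass a pretest. They assume that the pretest has the correct size, and that theorem has no analogue of part 2. Splitting an error probability between a preliminary step and a final one is older; see Berger and Boos [3]. García Meixide and Ríos Insua [4] survey inference when only some candidate analyses are valid. Convention (1) is an instance of the classical duality between tests and intervals. Our contribution is to use it to merge the two halves of the coverage argument, and to remove all distributional calculations for biased candidates.

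**Cross-fitted doubly robust estimation.** The transported score is that of Dahabreh et al. [5]. Bounding a remainder conditionally on the training folds is the standard method of Chernozhukov et al. [6], reviewed by Kennedy [7]. Treating the whole weight as one nuisance follows the Riesz representer viewpoint of Chernozhukov, Newey and Singh [8]. Zeng et al. [9] and Wang et al. [10] prove related normality results, the latter for subgroup estimators of the same form. Appendix A.2 is a direct, self-contained use of these ideas, and we claim no new technique there.

## 6 Discussion and Limitations

The guarantees of [1] follow from the level of one comparison and the consistency of the estimators. The original proof of Theorem 3.1 is not long, so the saving there is mainly in the number of ingredients. The saving in length is much larger for Theorem 4.1.

The limitations of the method are unchanged. The results are asymptotic and hold for a fixed distribution. A candidate that is biased only on $\mathcal I_O$ can survive and widen the interval, and coverage still depends on the existence of a valid candidate.

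## Appendix A Proofs

### A.1 Proof of Theorem 3.1

*Proof.* By Assumption 2.4 and Slutsky's lemma, $\sqrt{N_k}(\hat\tau_j(k)-\tau_j(k))\to_d\mathcal N(0,\sigma_j^2(k))$. In particular $\hat\tau_j(k)\to_p\tau_j(k)$, so $\tau_j(0)=\tau_j$ by Assumption 2.2.

**(1)** Let $k$ be the valid candidate, so that $\tau_j(k)=\tau_j$ for all $j$, and adopt convention (1). For every $j$, the two terms in
$$
\sqrt{N_k}\big(\hat\tau_j(k)-\hat\tau_j(0)\big)=\sqrt{N_k}\big(\hat\tau_j(k)-\tau_j\big)-\sqrt{\rho_k}\sqrt{N_0}\big(\hat\tau_j(0)-\tau_j\big)
$$
are independent. Their difference therefore converges in distribution to $\mathcal N(0,v_j)$, where $v_j=\sigma_j^2(k)+\rho_k\sigma_j^2(0)>0$. Since $N_k\hat s_j^2(k)\to_p v_j$, Slutsky's lemma gives
$$
\mathbb P\big(F_j(k,\beta)\big)\to\beta\qquad\text{for all } j\text{ and all }\beta\in(0,1). \tag{2}
$$
If $k$ is retained and its own interval contains $\tau_i$, then so does the output. Hence
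$$
\mathbb P\big(\tau_i\notin[\hat L_i,\hat U_i]\big)
\le\mathbb P\big(F_i(k,\tfrac\alpha2)\big)+\sum_{j\in\mathcal I_R}\mathbb P\big(F_j(k,\tfrac{\alpha}{2r})\big)
\to\frac\alpha2+r\cdot\frac{\alpha}{2r}=\alpha .
$$

**(2)** For the given $k$ and $j$ we have $\hat s_j(k)\to_p0$, so
$$
|\hat\tau_j(k)-\hat\tau_j(0)|-z_{\alpha/(4r)}\,\hat s_j(k)\ \to_p\ |\tau_j(k)-\tau_j|>0 .
$$
Whenever the left side is positive, $k\notin\hat{\mathcal C}$. ∎

**Remark A.1** (What the proof uses). Part 2 uses no independence, and needs only consistency and vanishing standard errors. Part 1 concerns only the trial and the valid candidate. Positive variances enter only through $v_j>0$ for $j\in\mathcal I_R$, which the original proof also requires. For $j\in\mathcal I_O$, the limit (2) is already contained in Assumption 2.4.

**Remark A.2** (Unequal rates). Proportional sample sizes are not needed, provided that every $N_k\to\infty$. Only (2) for $j\in\mathcal I_R$ is affected, and it suffices to check it along subsequences on which $N_k/N_0\to\rho\in[0,\infty]$. If $\rho<\infty$, the same argument applies with $\rho$ in place of $\rho_k$. If $\rho=\infty$, exchange the roles of $k$ and $0$.

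### A.2 Proof of Theorem 4.1

*Proof.* Expanding $\varphi$ gives
$$
\varphi=H(1-S)(g_1^*-g_0^*-\theta)+HB_1w_1^*(Y-g_1^*)-HB_0w_0^*(Y-g_0^*).
$$
Each term has mean zero, by the definitions of $\theta$ and $g_a^*$, and finite variance, by Assumption 4.1. Let $\hat q=n^{-1}\sum_\ell H_\ell(1-S_\ell)$, so that $\hat q\to_pq>0$. On the event $\hat q>0$, the definition of $\hat\theta$ gives
$$
\hat q\,\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_\ell\varphi_\ell+\sum_{m=1}^M(R_{m,1}-R_{m,0}),
\qquad
R_{m,a}=\frac1{\sqrt n}\sum_{\ell\in I_m}H_\ell\big\{\psi_a(\hat\eta_m)-\psi_a(\eta^*)\big\}_\ell .
$$
By the central limit theorem and Slutsky's lemma, it remains to prove that each $R_{m,a}\to_p0$.

Fix $m$ and $a$, and drop these indices. Condition on the data $\mathcal T$ outside the fold, and suppose that the two bounds in Assumption 4.2 hold. Write $\delta_g=\hat g-g^*$ and $\delta_w=\hat w-w^*$. Since $w=(1/p-1)(1/e)$, we have $|\hat w|\le2C^2$ and
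$$
|\delta_w|\le C\Big|\frac1{\hat p}-\frac1{p^*}\Big|+C\Big|\frac1{\hat e}-\frac1{e^*}\Big|
\le C^3\big(|\hat p-p^*|+|\hat e-e^*|\big).
$$
Thus $\|\delta_w\|\le C^3\varepsilon_w$. The error in the score is exactly
$$
\Delta:=\psi_a(\hat\eta_m)-\psi_a(\eta^*)=(1-S-B\hat w)\,\delta_g+B\,\delta_w\,(Y-g^*). \tag{3}
$$
We have $\mathbb E[B\mid X]=p^*e^*$, $\mathbb E[1-S\mid X]=p^*e^*w^*$ and $\mathbb E[B(Y-g^*)\mid X]=0$. Also, $1-S$ and $B$ are never both nonzero. So (3) yields
$$
\mathbb E[\Delta\mid X,\mathcal T]=-p^*e^*\delta_w\delta_g,
\qquad
\|\Delta\|\le2C^2\|\delta_g\|+\bar\sigma\|\delta_w\| .
$$
Given $\mathcal T$, the variable $R$ is $n^{-1/2}$ times a sum of at most $n$ i.i.d. copies of $H\Delta$, where $H\in\{0,1\}$ is a function of $X$. Its standard deviation is therefore at most $\|\Delta\|$. By Cauchy–Schwarz, its mean is at most $\sqrt n\|\delta_w\|\|\delta_g\|$ in absolute value. Adding these bounds,
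$$
\mathbb E\big[|R|\,\big|\,\mathcal T\big]\le b_n:=2C^2\varepsilon_g+\bar\sigma C^3\varepsilon_w+C^3\sqrt n\,\varepsilon_g\varepsilon_w .
$$
Since $b_n\to_p0$, bounded convergence gives
$$
\mathbb E\min(1,|R|)\le\mathbb E\min(1,b_n)+\mathbb P(\text{a bound in Assumption 4.2 fails})\to0 .
$$
Hence $R\to_p0$.

For the second expression for $V$, work conditionally on $G=i$. Both $\psi(\eta^*)$ and $(1-S)\psi(\eta^*)$ have mean $\theta\pi$, so $\operatorname{Cov}(\psi(\eta^*),1-S)=\theta\pi(1-\pi)$. It follows that $\mathbb E[\varphi^2\mid G=i]=\sigma^2-\theta^2\pi(1-\pi)$. Finally, $\varphi$ vanishes outside subgroup $i$, and $q=\pi\,\mathbb P(G=i)$. ∎

### A.3 Comparisons that share the trial's covariates

This subsection justifies Remark 4.1 and is not needed for either theorem. In the setting of Theorem 4.1, suppose that the trial assigns treatment with probability $\kappa\in(0,1)$ independently of $X$, and that its outcomes have finite variance. Suppose also that conditional effects transport, meaning that
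$$
\mathbb E[Y\mid X,S=0,A=1]-\mathbb E[Y\mid X,S=0,A=0]=c(X):=g_1^*-g_0^* .
$$
Let $\hat\tau_i(0)$ be the difference of the arm means in subgroup $i$, and let $\mu_a=\mathbb E[Y\mid G=i,S=0,A=a]$. Then $\mu_1-\mu_0=\theta$. Writing each arm mean as a ratio of sample averages gives
$$
\sqrt n(\hat\tau_i(0)-\theta)=\frac1{q\sqrt n}\sum_\ell\chi_\ell+o_p(1),
\qquad
\chi=H(1-S)\Big\{\frac{A(Y-\mu_1)}{\kappa}-\frac{(1-A)(Y-\mu_0)}{1-\kappa}\Big\}.
$$
On $S=1$, $\chi$ vanishes. On $S=0$, both $\varphi$ and $\mathbb E[\chi\mid X,S=0]$ equal $H(c-\theta)$. Therefore
$$
\mathbb E[\varphi\chi]=\mathbb E[H(1-S)(c-\theta)^2]\ge0 .
$$
So $\sqrt n(\hat\theta-\hat\tau_i(0))$ has a centered normal limit with variance $\mathbb E(\varphi-\chi)^2/q^2\le(\mathbb E\varphi^2+\mathbb E\chi^2)/q^2$. If the two standard errors are consistent, the right side is the limit of $n\hat s_i^2(k)$. The limit in (2) is then at most $\beta$, which is all that the union bound in Appendix A.1 uses.

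## Appendix B Can the statement be strengthened?

In both examples there is one validation subgroup and one extrapolated subgroup. All sample sizes equal $N_0$, and every $\hat\sigma_j(k)$ that is reported equals $1$. Each estimate is the true effect plus an error divided by $\sqrt{N_0}$. The variables $Z_0,\dots,Z_3$ are independent standard normals, and the trial's error is $Z_0$.

**Example B.1** (The coverage need not converge). Take two candidates, both with validation error $Z_1$. The first has extrapolation error $Z_2$. The second has extrapolation error $Z_2$ when $N_0$ is even and $Z_3$ when $N_0$ is odd. Assumptions 2.2–2.5 hold, and the two candidates are retained together with probability $1-\alpha/2$.

For even $N_0$, the coverage is $(1-\alpha/2)^2$. For odd $N_0$, the output for the retained pair misses only when both intervals miss on the same side, which has probability $2(\alpha/4)^2$. The coverage is then $(1-\alpha/2)(1-\alpha^2/8)$. These two values differ.

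**Example B.2** (Independence cannot simply be dropped). Take one candidate, with validation error $-Z_0$ and extrapolation error $Z_1$. Assumptions 2.2–2.4 hold, but the test statistic is $-\sqrt2Z_0$. At $\alpha=0.05$, the candidate is discarded with probability $\mathbb P(|Z_0|>z_{0.0125}/\sqrt2)\approx0.113$. The coverage is therefore below $0.89$ at every sample size.
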